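\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\cS}{{\cal S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\T}{^{\top}}

\title{Global Parameter Independence over Arbitrary Fields and the Limits of an Algebraic Characterization of the Wishart Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Geiger and Heckerman characterized the Wishart distribution by solving a matrix functional equation, and asked whether the equation can be solved by algebra alone, as the multiplicative equation for the determinant can be over any field. We show that their characterization does not carry over to general fields. On the positive definite rational matrices of every size, the equation has infinitely many independent solutions that are not of Wishart type. Over $\Q(\sqrt2)$ it has such a solution that is strictly positive. We then find all nowhere vanishing solutions for $n\times n$ matrices, $n\ge3$, with no regularity assumption, both on nonsingular symmetric matrices over any field and on positive definite matrices over any ordered field. Each is the product of a constant, an exponential, and a multiplicative invariant of quadratic forms with a given determinant. There is exactly one exception: $n=3$ over the field with two elements. We determine the fields of characteristic other than two over which only Wishart-type solutions occur, and we also solve the normal-Wishart and the scalar Matsumoto--Yor equations.
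\end{abstract}

\section{Introduction}

A complete Gaussian Directed Acyclic Graphical (DAG) model writes a normal distribution with precision matrix $W$ as a sequence of regressions. A prior satisfies {\em global parameter independence} if it makes the parameters of these regressions independent (Spiegelhalter and Lauritzen, 1990). When this is required for every ordering of the variables, the density $f$ of $W$ satisfies
\begin{equation}\label{eq:gh}
f(W)=f_1(W_{11}-W_{12}W_{22}^{-1}W_{12}\T)\;f_{2\|1}(W_{22},W_{12})
\end{equation}
for every block partitioning of $W$. Geiger and Heckerman (2002) proved that for $n\ge3$ variables $f$ must then be a Wishart density, $c\,|W|^\beta e^{{\rm tr}(TW)}$.

Their proof takes derivatives, after using J\'arai's regularity theorems to show that the derivatives exist. Equation~\ref{eq:gh} itself, however, makes sense over any field. So does the conclusion, if we read it as saying that $f$ is a constant times a multiplicative function of the determinant $|W|$ times a function $E$ with $E(V+W)=E(V)E(W)$. We say that such an $f$ is of {\em Wishart type}. At the end of their paper, Geiger and Heckerman compare Equation~\ref{eq:gh} with $f(XY)=f(X)f(Y)$, which can be solved algebraically over arbitrary fields, and they ask for an algebraic solution of Equation~\ref{eq:gh}.

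Herein we answer this question for functions that vanish nowhere. The equation can be solved algebraically, but its solutions need not be of Wishart type. Here is an example. Write a positive rational number as $a=5^ku$, with the numerator and denominator of $u$ prime to $5$. Let $\varepsilon(a)=-1$ if $k$ is odd and $u\equiv\pm2 \pmod 5$, and let $\varepsilon(a)=1$ otherwise. For a positive definite rational matrix $W$, let $d_1,\ldots,d_n$ be the pivots of Gaussian elimination, that is, the conditional precisions in a complete DAG model. The product $\varepsilon(d_1)\cdots\varepsilon(d_n)$ is the same for every ordering of the variables, and therefore it solves Equation~\ref{eq:gh}. It is not of Wishart type.

This paper contains the following.
A construction of solutions from invariants of quadratic forms (Section~\ref{sec:construct}).
A proof that the construction gives all solutions, with one exception, and the corresponding result for unknown mean and precision (Section~\ref{sec:char}).
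A determination of the fields over which every solution is of Wishart type (Section~\ref{sec:versus}).
The main result reads as follows.

\vspace{1ex}
\noindent{\bf Theorem} {\em
Let $n\ge3$. Let $f$ be a nowhere vanishing real or complex function on the nonsingular symmetric $n\times n$ matrices over a field $K$, or on the positive definite ones over an ordered field $K$. Suppose $(K,n)\ne(\Ft,3)$. Then $f$ satisfies Equation~\ref{eq:gh} for every partitioning if and only if
\[
f(W)=c\,E(W)\,\chi(W),
\]
where $E(V+W)=E(V)E(W)$, and where $\chi$ is defined on matrices of all sizes and satisfies $\chi(V\oplus W)=\chi(V)\chi(W)$ and $\chi(gWg\T)=\chi(W)$ for $|g|=\pm1$. For $(K,n)=(\Ft,3)$ the statement is false.}
\vspace{1ex}

This is a special case of Theorem~\ref{thm:main}, in which $f$ may take values in any abelian group. The invariants $\chi$ are not new. They go back to Witt (1937), and in the nonsingular case they are the characters of the unstable Grothendieck--Witt group studied by Morel (2012) and Cazanave (2012). Igieobo, McKean, Sanchez, Taylor, and Wickelgren (2024, Proposition~2.3) present this group by relations equivalent to those we use. What we prove is that Equation~\ref{eq:gh}, which assumes no invariance under changes of basis or even under permutations, leads to these invariants and to nothing else.

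The earlier work on the equation that we know of is analytic. For $n=2$ and a fixed off-diagonal entry, it is the equation of the Matsumoto--Yor property. Letac and Weso{\l}owski (2000) found the probability laws with this property by Laplace transforms. The equation itself was solved for locally integrable functions by Weso{\l}owski (2002; see Ko{\l}odziejek, 2017, Theorem~4.4) and for measurable functions in the appendix of Geiger and Heckerman (2002). Massam and Weso{\l}owski (2006) used a matrix version to characterize the Wishart distribution by three pairs of partitionings, assuming a differentiable density, and Ko{\l}odziejek (2017) weakened this assumption to continuity. A recent extension by Letac, Piccioni, and Weso{\l}owski (2026) assumes two derivatives. In the appendix we solve the scalar Matsumoto--Yor equation over every ordered field with no regularity at all.

\section{The Construction of Solutions}\label{sec:construct}

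We treat two cases together. In the {\em nonsingular case}, $K$ is any field, $P=K\setminus\{0\}$, and $\cS_n$ is the set of nonsingular symmetric $n\times n$ matrices. In the {\em definite case}, $K$ is an ordered field, $P$ is its set of positive elements, and $\cS_n$ is the set of positive definite symmetric $n \times n$ matrices.

Functions take values in an abelian group $G$, written additively. Nowhere vanishing solutions of Equation~\ref{eq:gh} correspond to the multiplicative groups $G=\R^\times$ or $\mathbb{C}^\times$, and logarithms of positive solutions correspond to $G=\R$. A function $L$ is {\em additive} if $L(x+y)=L(x)+L(y)$. If $K\ne\Ft$, every element of $K$ is a difference of two elements of $P$. An additive function on $K$ that is constant on $P$ is then zero.

Let $A,B$ be a partition of the indices into two nonempty sets, and suppose $W_{BB}\in\cS_{|B|}$. Put $W_{A.B}=W_{AA}-W_{AB}W_{BB}^{-1}W_{BA}$. The matrix $W$ is determined by $W_{A.B}$ and the rows indexed by $B$, and it lies in $\cS_n$ exactly when $W_{A.B}\in\cS_{|A|}$. We call $F:\cS_n\to G$ a {\em solution} if for every partition there are functions $F_A$ and $F_{B\|A}$ with
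\begin{equation}\label{eq:main}
F(W)=F_A(W_{A.B})+F_{B\|A}(W_{BB},W_{AB})
\end{equation}
for all $W\in\cS_n$ with $W_{BB}$ nonsingular. We refer to a use of this equation as {\em pivoting on $B$}.

After moving a constant from one term to the other, we may and do take $F_A(V)=F(V\oplus I)$, where $V$ occupies the positions in $A$. We call $F_A$ a {\em margin} of $F$. A margin of a margin is a margin. Applying Equation~\ref{eq:main} to the matrices $V\oplus I$ shows that margins of solutions are solutions.

Sums and differences of solutions are solutions. Every additive function $L$ on the symmetric matrices is a solution, because $W$ is the sum of $W_{A.B}\oplus0$ and a matrix determined by the rows in $B$. Further solutions come from sums over pivots. We call $\varphi:P\to G$ a {\em Witt function} if
\begin{align}
\varphi(t^2a)&=\varphi(t^2)+\varphi(a) &&(a\in P,\ t\neq0),\label{eq:w1}\\
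\varphi(a)+\varphi(b)&=\varphi(a+b)+\varphi\Big(\frac{ab}{a+b}\Big) &&(a,b\in P,\ a+b\ne0).\label{eq:w2}
\end{align}
Note that $\varphi(1)=0$, and that every homomorphism from the multiplicative group $P$ to $G$ is a Witt function. The two equations imply
\begin{equation}\label{eq:w3}
\varphi(a)+\varphi(b)=\varphi(c)+\varphi(ab/c)\qquad\mbox{whenever } c=ax^2+by^2\ne0 .
\end{equation}
If $xy=0$, this follows from Equation~\ref{eq:w1}. Otherwise, apply Equation~\ref{eq:w2} to $ax^2$ and $by^2$, and cancel $\varphi(x^2y^2)$.

We need two known facts. The first is that, over any field, a symmetric matrix with a nonzero diagonal entry is congruent to a diagonal matrix (Albert, 1938). The second is the chain lemma, due to Witt in characteristic other than two.

\begin{theorem}[Witt, 1937; Rogers and Schlichting, 2023]\label{thm:chain}
Let $K\ne\Ft$. Any two orthogonal bases for a nondegenerate symmetric bilinear form on $K^k$ are joined by a finite sequence of orthogonal bases in which consecutive bases share at least $k-2$ vectors.
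\end{theorem}

The next lemma is a standard consequence.

\begin{lemma}\label{lem:extend}
Every Witt function $\varphi$ has a unique extension $\Phi$ to $\bigcup_k\cS_k$ such that
\[
\Phi(V\oplus W)=\Phi(V)+\Phi(W),\qquad \Phi(gWg\T)=\Phi(W)+\varphi(|g|^2)
\]
for all nonsingular $g$. This extension satisfies
\begin{equation}\label{eq:schur}
\Phi(W)=\Phi(W_{A.B})+\Phi(W_{BB}),
\end{equation}
and so it is a solution in every dimension.
\end{lemma}

\pf Choose $g$ with $g(W\oplus1)g\T={\rm diag}(d_1,\ldots,d_{k+1})$. We are forced to define
\[
\Phi(W)=\sum_i\varphi(d_i)-\varphi(|g|^2).
\]
We check that this does not depend on $g$. If $K=\Ft$, then $\varphi=0$. Otherwise, the rows of $g$ form an orthogonal basis, and by Theorem~\ref{thm:chain} it suffices to change two of its vectors. The new pair spans the same plane as the old pair. So suppose $h\,{\rm diag}(a,b)\,h\T={\rm diag}(c,d)$. Then $c=ax^2+by^2$, where $(x,y)$ is the first row of $h$, and $d=|h|^2ab/c$. Equations~\ref{eq:w1} and~\ref{eq:w3} give $\varphi(c)+\varphi(d)=\varphi(a)+\varphi(b)+\varphi(|h|^2)$, as required.

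The rule for $gWg\T$ and the identity $\Phi(W\oplus1)=\Phi(W)$ are immediate from the definition. The rule for direct sums follows by diagonalizing $V\oplus1$ and $W\oplus1$ separately. Finally, $W$ is congruent to $W_{A.B}\oplus W_{BB}$ by a matrix of determinant $1$. \qed

\vspace{1ex}
When $\varphi$ is a homomorphism, $\Phi(W)=\varphi(|W|)$. We next show that the two kinds of solutions do not overlap.

\begin{lemma}\label{lem:unique}
Let $n\ge2$, let $L$ be additive, and let $\varphi$ be a Witt function. If $L+\Phi$ is constant on $\cS_n$, then $L=0$ and $\varphi=0$.
\end{lemma}

\pf Write $L(W)=\sum_{i\le j}L_{ij}(w_{ij})$ and $L_{ji}=L_{ij}$. If $K=\Ft$, then $\varphi=0$. The differences of the four matrices in $\cS_2$ generate all symmetric $2\times2$ matrices, so $L=0$.

Let $K\ne\Ft$. Take a diagonal matrix in $\cS_n$ with entry $a\in P$ in position $i$, and add $t$ times row and column $i$ to row and column $j$. This does not change $\Phi$, and so $L_{ij}(at)+L_{jj}(at^2)=0$. The choice $a=1/t$ shows that $L_{jj}$ is constant on $P$. Hence $L_{jj}=0$, and then $L_{ij}=0$. Thus $\Phi$ is constant, and $\varphi=0$. \qed

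\section{Characterization of All Solutions}\label{sec:char}

We now show that the construction is complete (Theorem~\ref{thm:main}). We then deduce the corresponding result for the normal-Wishart equation (Theorem~\ref{thm:nw}).

We write $[a,c,b]$ for the symmetric $2\times2$ matrix with diagonal entries $a,b$ and off-diagonal entry $c$. In $F_{ij}[a,c,b]$, the entry $a$ belongs to index $i$ and the entry $b$ to index $j$.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $(K,n)\ne(\Ft,3)$. Then $F:\cS_n\to G$ is a solution if and only if
\begin{equation}\label{eq:form}
F(W)=c_0+L(W)+\Phi(W)
\end{equation}
for a constant $c_0$, an additive function $L$, and the extension $\Phi$ of a Witt function. These three are determined by $F$. For $(K,n)=(\Ft,3)$ there is an integer-valued solution that does not have this form, even with $G=\R$.
\end{theorem}

\pf Sufficiency and uniqueness were shown in Section~\ref{sec:construct}. We prove necessity in three steps, subtracting known solutions from $F$ as we go. After Step~I, each two-dimensional margin depends only on its off-diagonal entry. After Step~II, these margins vanish. Step~III shows that $F$ then vanishes. The exceptional case comes last.

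\vspace{1ex}
\noindent{\em Step I, definite case.} Pivoting $F_{ij}[a,1,b]$ on each of its indices gives
\[
F_i(a-1/b)+v(b)=F_j(b-1/a)+u(a)\qquad(a,b>0,\ ab>1)
\]
for some functions $u,v$. By Theorem~\ref{thm:my} in the appendix, $F_i=c_i+\alpha_i+\varphi$ and $F_j=c_j+\alpha_j+\varphi$, with $\alpha_i,\alpha_j$ additive and with the same Witt function $\varphi$. This decomposition of $F_i$ is unique, because $F_i(4x)-F_i(x)=\alpha_i(3x)+\varphi(4)$ determines $\alpha_i$. Hence $\alpha_i$ does not depend on $j$, and one $\varphi$ serves all pairs.

Subtract $\Phi(W)+\sum_i\alpha_i(w_{ii})$ and a constant from $F$, so that every $F_i$ is zero. Now $F_{ij}[a,c,b]$ is unchanged when $a$ alone or $b$ alone is changed. Two positive definite matrices with the same $c$ can be brought to a common one by increasing $a$ and then $b$. Therefore
\begin{equation}\label{eq:H}
F_{ij}[a,c,b]=H_{ij}(c),\qquad H_{ij}(0)=0 .
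\end{equation}

\noindent{\em Step I, nonsingular case.} Take three indices, labeled $1,2,3$ for convenience. Let $c,e\ne0$ and $b\ne b'$, put $s=c^2/(b-b')$, and consider
\begin{equation}\label{eq:test}
\begin{pmatrix} s & c & -es/c\\ c & b+x & 0\\ -es/c & 0 & e^2s/c^2\end{pmatrix}.
\end{equation}
Pivoting on index $3$ leaves $[0,c,b+x]$ on the indices $(1,2)$. In particular, the matrix is nonsingular. Pivoting on index $1$ leaves $[0,e,b'+x]$ on the indices $(3,2)$. Rows $1$ and $3$ do not involve $x$, and so
\[
F_{12}[0,c,b+x]-F_{12}[0,c,b]=F_{32}[0,e,b'+x]-F_{32}[0,e,b'].
\]

Fix $j$ and $x$, and for $i\ne j$ put $D_i(c,b)=F_{ij}[0,c,b+x]-F_{ij}[0,c,b]$. We have shown that $D_i(c,b)=D_k(e,b')$ whenever $i\ne k$ and $b\ne b'$. It follows that $D_i(c,b)$ depends on none of $i,c,b$. Indeed, if $K\neq\Ft$, any two values of $b$ both differ from some $b'$. If $K=\Ft$, then $n\ge4$, and for distinct $i,k,l\ne j$ we have
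\[
D_i(1,b)=D_k(1,b+1)=D_l(1,b)=D_i(1,b+1).
\]
Denote the common value by $\alpha_j(x)$. It is additive in $x$, because an increment by $x+y$ is an increment by $x$ followed by an increment by $y$.

Subtract $\sum_j\alpha_j(w_{jj})$ from $F$, and subtract a constant so that $F(I)=0$. Then $F_i(1)=0$, and for $c\ne0$,
\begin{equation}\label{eq:iso}
F_{ij}[0,c,b]=F_{ij}[0,c,0]=F_{ij}[a,c,0]\qquad\mbox{for all } a,b.
\end{equation}
Let $a,b,c$ and $d=ab-c^2$ be nonzero. We compare $[a,c,b]$ with $[0,c,b]$ by pivoting on $j$, and with $[a,c,0]$ by pivoting on $i$. By Equation~\ref{eq:iso},
\[
F_i(d/b)-F_i(-c^2/b)=F_j(d/a)-F_j(-c^2/a).
\]
Put $x=-c^2/b$, $y=-c^2/a$, and $r=-d/c^2$, so that $xy(1-r)=c^2$. The last equation becomes
\begin{equation}\label{eq:xyr}
F_i(xr)-F_i(x)=F_j(yr)-F_j(y),
\end{equation}
valid whenever $r\ne0$ and $xy(1-r)$ is a nonzero square.

Let $r\ne0,1$. With $x=t^2$ and $y=1-r$, Equation~\ref{eq:xyr} shows that $F_i(t^2r)-F_i(t^2)$ is the same for all $t\ne0$ and all $i\ne j$. Since $n\ge3$, all the $F_i$ are equal to one function $\varphi$, and $\varphi$ satisfies Equation~\ref{eq:w1}. With $y=x(1-r)$ we get
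\[
\varphi(xr)+\varphi(x(1-r))=\varphi(x)+\varphi(xr(1-r)),
\]
which is Equation~\ref{eq:w2}. Thus $\varphi$ is a Witt function.

Its extension $\Phi$ also satisfies Equation~\ref{eq:iso}. To see this, take $e=c$ and $x=0$ in the matrix~(\ref{eq:test}). Both pivots then equal $s$, and Equation~\ref{eq:schur} gives $\Phi[0,c,b]=\Phi[0,c,b']$. So we may subtract $\Phi$ from $F$ and keep Equation~\ref{eq:iso}. Now every $F_i$ is zero, and $F_{ij}[a,c,b]$ does not depend on $a$ when $b\ne0$. For $c\ne0$, Equation~\ref{eq:iso} gives $F_{ij}[a,c,b]=F_{ij}[0,c,0]$. For $c=0$, we have $F_{ij}[a,0,b]=F_{ij}[1,0,b]=F_j(b)=0$. Hence Equation~\ref{eq:H} holds in this case too.

\vspace{1ex}
\noindent{\em Step II.} We show that $H_{12}$, and likewise every $H_{ij}$, is additive. First let $K\ne\Ft$. For $x\in K$ and $a,s\in P$, consider
\[
\begin{pmatrix} a&x&1\\ x&b&1\\ 1&1&1/s\end{pmatrix}.
\]
This matrix lies in $\cS_3$ when $[a-s,x-s,b-s]\in\cS_2$. Pivoting on $3$ and on $1$ then gives
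\begin{equation}\label{eq:two}
H_{12}(x-s)+g_3(s)=H_{23}(1-x/a)+g_1(a,x)
\end{equation}
for some functions $g_1,g_3$.

Given $x$ and $s,s'\in P$, there is one $a\in P$ for which both $s$ and $s'$ admit a suitable $b$. In the definite case, take $a>s,s'$. In the nonsingular case, take $a\ne0,x$; the row $(a-s,x-s)$ is then nonzero for every $s$, so it can be completed to a matrix in $\cS_2$. The right side of Equation~\ref{eq:two} involves neither $s$ nor $b$. Hence $H_{12}(x-s)-H_{12}(x-s')=g_3(s')-g_3(s)$ for all $x$. Since $s'-s$ is an arbitrary element of $K$ and $H_{12}(0)=0$, the function $H_{12}$ is additive.

Now let $K=\Ft$, so that $n\ge4$. Consider the nonsingular matrices
\[
W(x)=\begin{pmatrix}0&x&1&1\\ x&0&0&1\\ 1&0&1&1\\ 1&1&1&1\end{pmatrix},\qquad
U(y,z)=\begin{pmatrix}1&y&0\\ y&z&1\\ 0&1&0\end{pmatrix}.
\]
The matrix $U(y,z)$ has the same first row as $[1,y,1+y]\oplus1$. Pivoting both on that row gives $F_{12k}(U(y,z))=H_{12}(y)+H_{2k}(1)$. Pivoting $W(x)$ on $3$ leaves $U(x,0)$, and pivoting it on $4$ leaves $U(x+1,1)$. Rows $3$ and $4$ do not involve $x$, and so $H_{12}(x)-H_{12}(x+1)$ does not depend on $x$. Thus $2H_{12}(1)=0$, which says that $H_{12}$ is additive.

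Subtract $\sum_{i<j}H_{ij}(w_{ij})$ from $F$. All two-dimensional margins are now zero.

\vspace{1ex}
\noindent{\em Step III.} We show by induction on $n\ge2$, for every $K$, that a solution whose two-dimensional margins vanish is zero. The case $n=2$ is trivial. Let $n\ge3$. By induction all proper margins vanish. So if $W_{BB}$ is nonsingular, we may keep the rows in $B$ and replace $W_{A.B}$ by any matrix in $\cS_{|A|}$ without changing $F(W)$. There are three possibilities for $W$.

(a) For some $i\neq j$, $w_{ii}\ne0$ and $w_{ij}=0$. Take $B=\{i\}$ and replace $W_{A.B}$ by the identity. Row $j$ of the new matrix is row $j$ of the identity. So $F(W)$ is a value of a proper margin, and $F(W)=0$.

(b) Some row, say the first, has no zero entry. Put $v=-w_{12}w_{13}/w_{11}$ and $B=\{1\}$. Replace $W_{A.B}$ by $[0,v,0]\oplus I$ in the nonsingular case, and by $[1,v,1+v^2]\oplus I$ in the definite case. The new matrix has $w_{22}\ne0$ and $w_{23}=0$, and (a) applies.

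(c) The diagonal of $W$ is zero, which happens only in the nonsingular case. Take $B=\{i,j\}$ with $w_{ij}\ne0$, and replace $W_{A.B}$ by a nonsingular matrix with a different diagonal. Then (a) or (b) applies. A replacement exists unless $n=3$ and $K=\Ft$. But then $|W|=2w_{12}w_{13}w_{23}=0$, so (c) does not arise.

This proves Equation~\ref{eq:form}.

\vspace{1ex}
Finally, let $(K,n)=(\Ft,3)$. Define $F(W)$ to be $0,1,2$, or $1$ according as $W$ has $0,1,2$, or $3$ nonzero entries above the diagonal. When $w_{33}=1$, this is a sum of two indicator functions:
\[
F(W)={\bf 1}\{w_{12}-w_{13}w_{23}\ne0\}+{\bf 1}\{(w_{13},w_{23})\ne(0,0)\}.
\]
By symmetry, Equation~\ref{eq:main} holds whenever $|B|=1$. When $|B|=2$ it holds trivially, because $W_{A.B}=1$. So $F$ is a nonconstant solution. Over $\Ft$, however, all Witt functions and all real-valued additive functions are zero. \qed

\vspace{1ex}
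The bound $n\ge3$ cannot be lowered. As Geiger and Heckerman observed, every function of $w_{12}$ is a solution when $n=2$.

We turn to the case in which the mean $\mu\in K^n$ is also unknown. Global parameter independence then takes the form
\begin{equation}\label{eq:nw}
F(\mu,W)=F_A(\mu_A,W_{A.B})+F_{B\|A}(\mu_B+W_{BB}^{-1}W_{BA}\mu_A,\,W_{BB},W_{AB}).
\end{equation}
The mean produces no further invariants.

\begin{theorem}\label{thm:nw}
Let $n\ge3$ and $K\ne\Ft$. Then $F:K^n\times\cS_n\to G$ satisfies Equation~\ref{eq:nw} for every partition, whenever $W_{BB}$ is nonsingular, if and only if
\[
F(\mu,W)=c_0+\Phi(W)+L(W)+\lambda(W\mu)+\Lambda(\mu\T W\mu),
\]
where $L,\lambda,\Lambda$ are additive and $\Phi$ is the extension of a Witt function.
\end{theorem}

\pf Let $m$ be the first argument of $F_{B\|A}$, and write $W=(W_{A.B}\oplus0)+N$. Then $N$ is determined by the rows in $B$, the vector $N\mu$ has blocks $W_{AB}m$ and $W_{BB}m$, and $\mu\T N\mu=m\T W_{BB}m$. This proves sufficiency.

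For necessity, note that $F(\mu,\cdot)$ is a solution for each fixed $\mu$. By Theorem~\ref{thm:main}, $F(\mu,W)=c_\mu+L_\mu(W)+\Phi_\mu(W)$. Take $B=\{k\}$ and write $W=(V\oplus0)+t\,uu\T$, where $V\in\cS_{n-1}$, $t\in P$, and $u_k=1$. Equation~\ref{eq:nw} reads
\begin{equation}\label{eq:nw2}
c_\mu+L_\mu(V\oplus0)+\Phi_\mu(V)+L_\mu(t\,uu\T)+\varphi_\mu(t)=F_A(\mu_A,V)+g(u\T\mu,t,u).
\end{equation}
Subtract the instances of this equation for two vectors $\mu,\nu$ that differ only in coordinate $k$. The right side then does not depend on $V$, and Lemma~\ref{lem:unique} gives $\varphi_\mu=\varphi_\nu$. As $k$ is arbitrary, $\varphi_\mu$ does not depend on $\mu$. After subtracting $F(0,W)$, we may assume that every $\varphi_\mu$ is zero and that $L_0=0$.

Next subtract the instances for $\mu,\nu$ with $u\T\mu=u\T\nu$. We find that $(L_\mu-L_\nu)(t\,uu\T)$ is constant in $t\in P$, and so it is zero for all $t\in K$. By rescaling $u$, this holds for every $u$ orthogonal to $\mu-\nu$. Every symmetric $X$ with $X(\mu-\nu)=0$ is a sum of such matrices $t\,uu\T$, since $uv\T+vu\T=(u+v)(u+v)\T-uu\T-vv\T$. Consequently,
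\begin{equation}\label{eq:agree}
L_\mu(X)=L_\nu(X)\qquad\mbox{whenever } X\mu=X\nu .
\end{equation}

For $\mu\ne0$, the map $X\mapsto X\mu$ is onto $K^n$. Equation~\ref{eq:agree} with $\nu=0$ therefore gives $L_\mu(X)=\Psi_\mu(X\mu)$ with $\Psi_\mu$ additive. We claim that $\Psi_\mu(\xi)=\Psi_\nu(\xi)$ for nonzero $\mu,\nu$ with $\mu\T\xi=\nu\T\xi$. If $\mu,\nu$ are linearly independent, this condition is exactly what is needed for a symmetric $X$ with $X\mu=X\nu=\xi$ to exist, and Equation~\ref{eq:agree} applies. If they are proportional and distinct, both are orthogonal to $\xi$. We then compare each with a third vector orthogonal to $\xi$ and not proportional to them, which exists because $n\ge3$.

So we can write $\Psi_\mu(\xi)=\Theta(\xi,\mu\T\xi)$. Any two vectors are orthogonal to a common $\mu\ne0$, and hence $\lambda(\xi)=\Theta(\xi,0)$ is additive. For linearly independent $\xi,\eta$ and any $s,t$, some $\mu\ne0$ has $\mu\T\xi=s$ and $\mu\T\eta=t$. Thus
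\[
\Theta(\xi,s)+\Theta(\eta,t)=\Theta(\xi+\eta,s+t).
\]
Comparing the pairs $(s,0)$ and $(0,s)$ shows that $\Lambda(s)=\Theta(\xi,s)-\lambda(\xi)$ is the same for all $\xi\ne0$. The same equation then shows that $\Lambda$ is additive. Hence $L_\mu(X)=\lambda(X\mu)+\Lambda(\mu\T X\mu)$.

Subtract these two terms, which leaves $F(\mu,W)=c_\mu$. If $\mu_A\ne\nu_A$, there is a $u$ with $u_k=1$ and $u\T\mu=u\T\nu$, and Equation~\ref{eq:nw2} gives $c_\mu-c_\nu=F_A(\mu_A,I)-F_A(\nu_A,I)$. The right side does not involve $\mu_k$. So $c_\mu$ depends on no coordinate of $\mu$. \qed

\section{Wishart versus Non-Wishart Solutions}\label{sec:versus}

By Lemma~\ref{lem:unique}, the solution $c_0+L+\Phi$ is of Wishart type exactly when $\varphi$ is a homomorphism. Whether the Wishart characterization holds over $K$ is thus a question about the arithmetic of $K$, and its answer is the same for all $n\geq 3$ when $K\ne\Ft$.

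We use two classical results for fields of characteristic other than two (e.g., Lam, 2005). Witt's cancellation theorem states that if $V\oplus U$ and $W\oplus U$ are congruent nonsingular symmetric matrices, then $V$ and $W$ are congruent. Artin's theorem states that an element which is not a sum of squares is negative in some ordering of the field.

\begin{theorem}\label{thm:fields}
Let $n\ge3$, and let the characteristic of $K$ differ from two.
\begin{itemize}
\item[(i)] Every nowhere vanishing complex solution of Equation~\ref{eq:gh} is of Wishart type if and only if $ax^2+by^2=1$ has a solution in $K$ for all $a,b\in P$. In that case the conclusion holds for every group $G$.
\item[(ii)] Every strictly positive solution of Equation~\ref{eq:gh} is of Wishart type if and only if every element of $P$ is a sum of squares.
\end{itemize}
\end{theorem}

\pf (i) If the condition holds, Equation~\ref{eq:w3} with $c=1$ shows that every Witt function is a homomorphism. Suppose it fails for $a,b$. Let $GW(K)$ be the Grothendieck group of congruence classes of nonsingular symmetric matrices under $\oplus$, and let $\langle x\rangle$ be the class of the $1\times1$ matrix $x$. Then $\varphi(x)=\langle x\rangle-\langle1\rangle$ is a Witt function, as one sees by pivoting $[x,x,x+y]$ in both ways. The matrices ${\rm diag}(a,b)$ and ${\rm diag}(1,ab)$ are not congruent, because only the second represents $1$. By cancellation, $\varphi(a)+\varphi(b)\ne\varphi(ab)$. Some character $GW(K)\to\mathbb{C}^\times$ separates these two elements, and we compose $\varphi$ with it.

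(ii) Take $G=\R$, and suppose the condition holds. The map $a\mapsto\varphi(a^2)$ is a homomorphism, so $\psi(a)=\varphi(a)-\frac12\varphi(a^2)$ is a Witt function. It suffices to show that $\psi=0$. The set
\[
H=\{a\in P:\ \psi(ax)=\psi(x)\mbox{ for all } x\in P\}
\]
is a group that contains the nonzero squares. If $a,b\in H$ and $a+b\ne0$, Equation~\ref{eq:w2} for $ax$ and $bx$ gives $2\psi(x)=2\psi((a+b)x)$, and so $a+b\in H$. By induction on the least number of squares needed, $H=P$. Hence $\psi=0$.

Conversely, let $a\in P$ not be a sum of squares, and choose an ordering of $K$ in which $a$ is negative. Let $\varphi(x)=1$ if $x$ is negative in this ordering, and $\varphi(x)=0$ otherwise. A check of signs shows that $\varphi$ is a Witt function, and $\varphi(a^2)\ne2\varphi(a)$. \qed

\vspace{1ex}
For example, let $W$ be positive definite with entries in $\Q(\sqrt2)$, and let $\overline W$ be obtained by replacing $\sqrt2$ with $-\sqrt2$. Then
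\[
f(W)=2^{\,\mbox{\scriptsize number of negative eigenvalues of }\overline W}
\]
is a strictly positive solution that is not of Wishart type. On the nonsingular real symmetric matrices, the same formula with $W$ in place of $\overline W$ gives a smooth positive solution that is not of Wishart type.

We now verify the rational example of the introduction. It comes from the second residue homomorphism of the theory of quadratic forms (e.g., Lam, 2005). Let $p\equiv1\pmod 4$ be prime. For a positive rational $a=p^ku$, with $u$ prime to $p$, put $\varepsilon_p(a)=(u|p)^k$, where $(u|p)$ is the Legendre symbol.

\begin{theorem}\label{thm:Q}
Each $\varepsilon_p$ is a Witt function with values in $\{\pm1\}$. No product of finitely many distinct $\varepsilon_p$, other than the empty product, is a homomorphism. Hence, for every $n\ge3$, the $\pm1$-valued solutions on the positive definite rational matrices, modulo those of Wishart type, form a group that is not finitely generated.
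\end{theorem}

\pf The value $\varepsilon_p(a)$ is unchanged when $a$ is multiplied by a square, which gives Equation~\ref{eq:w1}. It is also unchanged when $a$ is multiplied by a number congruent to $1$ modulo $p$.

Let $a=p^ku$ and $b=p^lv$ with $k\le l$. If $k<l$, then $a+b=a(1+b/a)$ and $ab/(a+b)=b/(1+b/a)$, so Equation~\ref{eq:w2} holds. If $k=l$, let $p^m$ be the exact power of $p$ in $a+b$. The two sides of Equation~\ref{eq:w2}, written multiplicatively, are $(uv|p)^k$ and $(uv|p)^m$. Either $m=k$, or $v\equiv-u\pmod p$ and $(uv|p)=(-1|p)=1$. In both cases the sides agree.

Given a finite set of such primes that contains $p$, choose a positive integer $b$ prime to all of them with $(b|p)=-1$. The product of the corresponding functions is $1$ at $p$ and at $b$, but $-1$ at $pb$. \qed

\vspace{1ex}
On the real positive definite matrices, by contrast, no regularity is needed to obtain the Wishart form.

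\begin{corollary}\label{cor:real}
Every solution on the real positive definite $n\times n$ matrices, $n\ge3$, is of Wishart type. A Lebesgue measurable solution with $G=\R$ equals $c_0+{\rm tr}(TW)+\beta\log|W|$.
\end{corollary}

\pf Every positive number is a square, so Equation~\ref{eq:w1} says that $\varphi$ is a homomorphism. If $F$ is measurable, so is $F(2W)-F(W)=L(W)+\varphi(2^n)$. An additive function that is measurable on an open set is linear (e.g., Acz\'el, 1966). Then $\varphi(|W|)$ is measurable, hence measurable along almost every ray, and so $\varphi=\beta\log$. \qed

\section{Discussion}

Our results separate the algebraic part of the Geiger--Heckerman characterization from the part that depends on the real numbers. Algebra alone yields Equation~\ref{eq:form}. The passage to a function of the determinant uses one further property of $\R$, the existence of square roots, and Theorem~\ref{thm:fields} states exactly how far this property can be weakened. No argument valid in every ordered field can reach the Wishart form, even for strictly positive functions, because it would apply to $\Q(\sqrt2)$.

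The results concern the functional equation, required to hold at every point. The non-Wishart solutions are not probability densities, and they do not conflict with the theorem of Geiger and Heckerman on priors.

We have not classified solutions that have zeros, and Corollary~\ref{cor:real} is false for them. A real matrix has its entries in a subfield exactly when $W_{A.B}$ and the rows in $B$ do. Hence every solution of Equation~\ref{eq:gh} over a subfield of $\R$, extended by zero, is a solution on the real positive definite matrices. Our example over $\Q(\sqrt2)$ becomes in this way a nonnegative Borel function that solves the real equation everywhere and is not of Wishart type even on the set where it is nonzero. Geiger and Heckerman exclude zeros by using the fact that a density has a positive integral, and some assumption of this kind is necessary.

\section*{References}

\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt\parsep0pt}
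\item Acz\'el, J. (1966). {\em Lectures on Functional Equations and Their Applications}. Academic Press.
\item Albert, A.~A. (1938). Symmetric and alternate matrices in an arbitrary field, I. {\em Trans. Amer. Math. Soc.} 43, 386--436.
\item Cazanave, C. (2012). Algebraic homotopy classes of rational functions. {\em Ann. Sci. \'Ec. Norm. Sup\'er.} 45, 511--534.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. {\em Ann. Statist.} 30, 1412--1440. Corrected version, arXiv:2105.03248.
\item Igieobo, J., McKean, S., Sanchez, S., Taylor, D., and Wickelgren, K. (2024). Motivic configurations on the line. arXiv:2411.15347.
\item Ko{\l}odziejek, B. (2017). The Matsumoto--Yor property and its converse on symmetric cones. {\em J. Theoret. Probab.} 30, 624--638.
\item Lam, T.~Y. (2005). {\em Introduction to Quadratic Forms over Fields}. American Mathematical Society.
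\item Letac, G., Piccioni, M., and Weso{\l}owski, J. (2026). GIG random matrices and a Yang--Baxter extension of the Matsumoto--Yor property. arXiv:2602.12713.
\item Letac, G. and Weso{\l}owski, J. (2000). An independence property for the product of GIG and gamma laws. {\em Ann. Probab.} 28, 1371--1383.
\item Massam, H. and Weso{\l}owski, J. (2006). The Matsumoto--Yor property and the structure of the Wishart distribution. {\em J. Multivariate Anal.} 97, 103--123.
\item Morel, F. (2012). {\em $\mathbb{A}^1$-Algebraic Topology over a Field}. Lecture Notes in Mathematics 2052, Springer.
\item Rogers, R. and Schlichting, M. (2023). On the presentation of the Grothendieck--Witt group of symmetric bilinear forms over local rings. arXiv:2311.03962. (The chain lemma is Theorem~1.2.)
\item Spiegelhalter, D. and Lauritzen, S. (1990). Sequential updating of conditional probabilities on directed graphical structures. {\em Networks} 20, 579--605.
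\item Weso{\l}owski, J. (2002). On a functional equation related to the Matsumoto--Yor property. {\em Aequationes Math.} 63, 245--250.
\item Witt, E. (1937). Theorie der quadratischen Formen in beliebigen K\"orpern. {\em J. Reine Angew. Math.} 176, 31--44.
\end{list}

\section*{Appendix}

Here we solve the Matsumoto--Yor equation, which was used in the definite case of Step~I. We take a mixed difference where Geiger and Heckerman take a mixed derivative. The key computation is a composition of three inversions. It is a form of Hua's identity, which Ko{\l}odziejek (2017) also uses for the matrix version of the equation.

\begin{theorem}\label{thm:my}
Let $K$ be an ordered field. Functions $F_1,F_2,u,v:P\to G$ satisfy
\begin{equation}\label{eq:my}
F_1(a-1/b)+v(b)=F_2(b-1/a)+u(a)\qquad(a,b>0,\ ab>1)
\end{equation}
if and only if there are a Witt function $\varphi$, additive functions $\alpha_1,\alpha_2$, and constants with $c_1+c_4=c_2+c_3$ such that
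\begin{align*}
F_1(x)&=c_1+\varphi(x)+\alpha_1(x), & u(x)&=c_3+\varphi(x)+\alpha_1(x)+\alpha_2(1/x),\\
F_2(x)&=c_2+\varphi(x)+\alpha_2(x), & v(x)&=c_4+\varphi(x)+\alpha_2(x)+\alpha_1(1/x).
\end{align*}
\end{theorem}

\pf For such functions, both sides of Equation~\ref{eq:my} equal $c_1+c_4+\Phi[a,1,b]+\alpha_1(a)+\alpha_2(b)$, by Lemma~\ref{lem:extend}. We prove the converse.

For $z\in K^4$ with $\min(z_1,z_2)>\max(z_3,z_4)$, put
\[
Q_i(z)=F_i(z_1-z_3)-F_i(z_1-z_4)-F_i(z_2-z_3)+F_i(z_2-z_4).
\]
We apply operations to $z$ coordinatewise. Clearly $Q_i(z+t)=Q_i(z)$ for $t\in K$. With $b=1/p$, Equation~\ref{eq:my} says that for $a>p>0$,
\[
F_1(a-p)-F_2\big((-1/a)-(-1/p)\big)=u(a)-v(1/p).
\]
The mixed difference of the right side is zero, and so $Q_1(z)=Q_2(-1/z)$ for positive $z$. By symmetry, $Q_2(z)=Q_1(-1/z)$ for positive $z$. Reading these two identities backwards shows that both hold for negative $z$ as well.

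Let $z$ be positive and $s>0$. Put
\[
z'=-\frac1z-s,\qquad z''=-\frac1{z'}-\frac1s=-\frac1{s(1+sz)} .
\]
Both are negative, and $-1/z''-s=s^2z$. Therefore
\[
Q_1(z)=Q_2(z')=Q_1(z'')=Q_2(s^2z).
\]
By translation, $Q_1(z)=Q_2(s^2z)$ holds without the restriction that $z$ be positive.

Let $D(x)=F_2(s^2x)-F_1(x)$. The choice $z=(x,x',-h,0)$ shows that $D(x+h)-D(x)$ is the same for all $x$ with $x>0$ and $x+h>0$. Taking $x$ large shows that this difference is additive in $h$. So $D$ is {\em affine}, that is, a constant plus an additive function. It follows that $F_2-F_1$ is affine, and that
\[
F_1(s^2x)-F_1(x)=\beta_s(x)+\gamma(s)
\]
with $\beta_s$ additive. Computing $F_1(4s^2x)-F_1(x)$ in two ways gives $\beta_s(4x)+\beta_2(x)=\beta_2(s^2x)+\beta_s(x)$. With $\alpha_1(x)=\beta_2(x/3)$, this says that $\beta_s(x)=\alpha_1(s^2x)-\alpha_1(x)$.

Put $\varphi=F_1-\alpha_1-c_1$, with $c_1$ chosen so that $\varphi(1)=0$. Then $\varphi(s^2x)-\varphi(x)=\gamma(s)$ for all $x$, which gives Equation~\ref{eq:w1}. Since $F_2-F_1$ is affine, $F_2=c_2+\varphi+\alpha_2$ with $\alpha_2$ additive. Define
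\[
\tilde u(x)=u(x)-\alpha_1(x)-\alpha_2(1/x)+c_2,\qquad
\tilde v(x)=v(x)-\alpha_2(x)-\alpha_1(1/x)+c_1 .
\]
Equation~\ref{eq:my} becomes
\begin{equation}\label{eq:my2}
\varphi(a-1/b)+\tilde v(b)=\varphi(b-1/a)+\tilde u(a).
\end{equation}

For $b=s^2a$ with $sa>1$, this gives $\tilde v(s^2a)=\tilde u(a)+\varphi(s^2)$. Evaluating $\tilde v(s^2t^2a)$ in two ways, with $s$ large, we obtain $\tilde u(t^2a)=\tilde u(a)+\varphi(t^2)$ for all $a,t>0$. By symmetry $\tilde v$ obeys the same rule, and hence $\tilde v=\tilde u$.

Finally, let $x,y>0$, and put $a=x$ and $b=(x+y)/x^2$ in Equation~\ref{eq:my2}. After canceling $\varphi(x^{-2})$ we get
\[
\varphi\Big(\frac{xy}{x+y}\Big)+\tilde u(x+y)=\varphi(y)+\tilde u(x).
\]
The left side is symmetric in $x$ and $y$, and so $\tilde u-\varphi$ is constant. This gives the stated form of $u$ and $v$, and it turns the last equation into Equation~\ref{eq:w2}. \qed

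\end{document}
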